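# Minimizing Cache Writes in Regret-Optimal Edge Caching with Unknown Miss Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge cache observes the miss cost of an item only while that item is uncached. To learn, it must evict good items and later write them back. For independent requests, unit sizes and two-valued random miss costs, Quan, Eryilmaz and Shroff showed that the optimal regret over $n$ requests is $(C^*+o(1))\log n$. We determine how many writes this requires in the same model, among policies whose regret is subpolynomial on every instance. If the horizon is known and the write budget must hold on every sample path, a cache of size $K$ needs exactly $2K+1$ writes to attain $C^*$ on all instances. With one write fewer, the loss is an unbounded factor. If the horizon is unknown, we find the infimum $\Psi(w)$ of the regret constants achievable with $w\log\log n$ writes, for every instance and every $w>0$. It is the value of a deterministic joint replenishment problem, and it exceeds $C^*$ whenever $C^*>0$. All regret bounds are asymptotic in $n$ for a fixed instance.**

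## I. Introduction

Edge caches reduce the cost of fetching data from the network core, and that cost is often random with unknown statistics. Quan, Eryilmaz and Shroff [1] formulated this learning problem, proved a regret lower bound of $C^*\log n$, and matched it with their KL-LCB policy. The constant $C^*$ therefore cannot be improved.

Their analysis leaves one resource uncounted. Each time a good item is evicted so that its cost can be sampled, it has to be written back. Writes consume bandwidth and wear out flash storage [2]. We ask *how far the number of writes can be reduced before the regret must rise.* Our contributions are as follows.

- **Known horizon.** We design a policy that never makes more than $2K+1$ writes and attains $C^*$ on every instance (Section V). Every uniformly good policy limited to $2K$ writes misses $C^*$ by a factor that is unbounded over instances (Section IV). The threshold does not depend on the catalog size.
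- **Unknown horizon.** We prove that a uniformly good policy with $w\log\log n$ expected writes has regret constant at least $\Psi(w)$ (Section IV). A family of policies that do not know the instance approaches $\Psi(w)$ and keeps this write rate on every sample path (Section V).
- **The shape of the trade-off.** When $C^*>0$, the excess $\Psi(w)-C^*$ is of order $1/w$ for large $w$, and we find its coefficient to within 4.1%. We also give a closed form for balanced instances and large $w$ (Section VI).

**Related Works:** Caching with unknown costs is also studied in [3], [4]. For classical bandits, the constant of Lai and Robbins [5] can be attained with $o(\log n)$ expected switches, including with multiple plays [6]. With a known horizon, explore-then-commit loses a constant factor [7]. Double explore-then-commit is optimal with a bounded expected number of batches [8], and we borrow its idea of making a rough guess and verifying it later. Simchi-Levi and Xu [9] found the minimax exponents under a hard switching budget. Our proof of Theorem 1 adapts their idea of tracking the last arm to be explored.

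The closest result for unknown horizons is due to Jin et al. [10]. For batched bandits, they show that slightly more than order $\log\log n$ batches suffice for asymptotic optimality, and that no constant multiple of $\log\log n$ does. That result locates the scale. To our knowledge, the optimal regret constant at that scale has not been determined before, nor has the exact hard budget for caching.

The random offset in our second policy comes from online bidding [11]. To evaluate $\Psi$ we use power-of-two schedules [12], [13] and cost splitting [14] from inventory theory.

## II. Problem Formulation

### A. System Model

We use the model of [1]. There are $N$ unit-size items and a cache of capacity $K<N$. In each slot, item $i$ is requested with probability $p_i>0$, independently of the past. A hit costs $c_0$. A miss on $i$ independently costs $c_2$ with probability $q_i\in(0,1)$, and $c_1$ otherwise. The constants $c_0<c_1<c_2$ are known, and the *instance* $\nu=(p,q)$ is not.

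Let $A_t$ be the cache content when request $t$ arrives, with $A_1=\emptyset$. After seeing the request and its cost, the policy may evict any items. On a miss it may also *write* the requested item into the cache. There is no prefetching. Let $W(n)$ count the writes in the first $n$ slots, including those that first fill the cache. Let $T_i^{\rm out}(n)$ count the slots $t\le n$ with $i\notin A_t$.

Put $\gamma(q)=qc_2+(1-q)c_1-c_0$ for real $q$. The *value* of item $i$ is $v_i=p_i\gamma(q_i)$. As in [1], the values are distinct, and the analysis indexes them so that $v_1>\dots>v_N$. The optimal content is $[K]=\{1,\dots,K\}$. We write $\lambda=v_{K+1}$.

### B. Regret

We have $Regret(n)=\mathbb E\sum_{t\le n}r_t$, where $r_t=\sum_{i\le K}v_i-\sum_{i\in A_t}v_i$. Equivalently,

$$r_t=\sum_{i\le K,\ i\notin A_t}(v_i-\lambda)+\sum_{j>K,\ j\in A_t}(\lambda-v_j)+\lambda(K-|A_t|).\tag{1}$$

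In particular, $r_t\ge v_K-\lambda>0$ whenever $A_t\ne[K]$.

Policies may be randomized. A *horizon-aware* policy may depend on $n$, and an *anytime* policy may not. A policy is *uniformly good* if $Regret(n)=o(n^\alpha)$ for every $\alpha>0$ on every instance.

Let $D$ be the Bernoulli Kullback–Leibler divergence. For $i\le K$, define $\theta_i$ by $p_i\gamma(\theta_i)=\lambda$, and let $\mathcal S=\{i\le K:\theta_i>0\}$. Put $I_i=p_iD(q_i,\theta_i)$ for $i\in\mathcal S$, and $I_i=\infty$ otherwise. Define

$$a_i=\frac{v_i-\lambda}{I_i},\qquad b_i=\frac{v_i}{I_i},\qquad C^*=\sum_{i\le K}a_i .$$

This $C^*$ is the optimal constant of [1]. Logarithms are natural. Implied constants and the generic constant $c>0$ may depend on the instance and on fixed policy parameters.

## III. Motivations and Challenges

### A. Motivation: Samples as Inventory

The following informal picture guides the proofs. By time $t$, item $i\in\mathcal S$ must have spent about $(\log t)/I_i$ slots outside the cache. On the clock $x=\log\log t$, this demand grows like $e^x$.

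A *refresh* evicts $i$, collects samples and writes $i$ back. If the vacated position stays empty, each unit of demand costs $b_i$. If item $K+1$ acts as a *stand-in*, the price falls to $a_i$. The stand-in takes one more write, but several consecutive refreshes can share it. Refreshing rarely saves writes, at the expense of paying for samples before they are needed.

### B. Our Approach: A Replenishment Problem

A *plan* $P$ of length $\ell>0$ consists of finite sets $Z,X_1,\dots,X_K\subset[0,\ell)$ with $0\in X_i$ for all $i$. Here $X_i$ lists the refreshes of item $i$, and $Z$ lists the uses of the stand-in.

For $x\in X_i$, let $x^+$ be the next element of $X_i\cup\{\ell\}$. Let $h_i(x)=a_i$ if $x\in Z$, and $h_i(x)=b_i$ otherwise. Define

$$\mathrm{writes}(P)=|Z|+\sum_i|X_i|,\qquad \mathrm{cost}(P)=\sum_i\sum_{x\in X_i}h_i(x)\big(e^{x^+-x}-1\big),$$

$$\Psi(w)=\inf\big\{\mathrm{cost}(P)/\ell:\ \ell>0,\ \mathrm{writes}(P)<w\ell\big\}.$$

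This is a joint replenishment problem in which the stand-in is the shared setup.

The function $\Psi$ is finite and nonincreasing on $(0,\infty)$. Concatenating many copies of two plans shows that it is convex, and hence continuous. If $-\mu\le0$ is a subgradient at $w$, then every plan satisfies

$$\mathrm{cost}(P)+\mu\,\mathrm{writes}(P)\ge\ell\,(\Psi(w)+\mu w).\tag{2}$$

### C. Key Challenge: Writes Held in Reserve

A policy that fills the cache after $o(\log n)$ slots cannot yet be confident of its choice. It must keep enough writes to test that choice and to repair it. Under a hard budget, the same writes have to do both jobs.

## IV. Regret Lower Bounds

**Theorem 1.** *Consider a uniformly good horizon-aware policy with $W(n)\le B$ on every sample path. Let $C(\nu)=\liminf_n Regret(n)/\log n$.*

1. *If $B\le2K$, then $C(\nu)>C^*(\nu)$ on every instance with $\mathcal S=[K]$. Moreover, $C(\nu)/C^*(\nu)$ is unbounded over these instances.*
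2. *If $B\le2K-1$, then $C(\nu)>C^*(\nu)$ on every instance.*

**Theorem 2.** *Fix an instance and $w>0$. If a uniformly good anytime policy satisfies $\liminf_n\mathbb EW(n)/\log\log n\le w$ on that instance, then*

$$\limsup_{n\to\infty}\frac{Regret(n)}{\log n}\ge\Psi(w).$$

The proofs are in Appendices B and C. Both use a stopped version of the change of measure in [5].

Consider stopping times $\sigma=\sigma_n\le n$ and guesses $\hat A$ made at the end of slot $\sigma$. Call the pair *reliable* if, on every instance, $\hat A$ differs from the optimal content with probability at most $n^{-1+o(1)}$.

**Lemma 1.** *Let $(\sigma,\hat A)$ be reliable. Suppose $\nu=(p,q)$ and $\nu'=(p,q')$ have different optimal contents. Then for every $\epsilon>0$,*

$$\mathbb P_\nu\Big[\sum_ip_iD(q_i,q_i')\,T_i^{\rm out}(\sigma)\le(1-\epsilon)\log n\Big]\to0 .$$

The proof is in Appendix A. For a uniformly good policy, take $\sigma=n$ and let $\hat A$ be the most frequently used content. This pair is reliable, because a wrong guess implies at least $n/2$ suboptimal slots. Lowering $q_i$ to just below $\theta_i$ then gives

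$$\mathbb P\big[T_i^{\rm out}(n)<(1-\epsilon)(\log n)/I_i\big]\to0,\qquad i\in\mathcal S.\tag{3}$$

## V. Write-Optimal Edge Caching Policies

### A. The Policies

To write an item means to do so at its next request, which takes $O(1)$ expected slots. The *empirical value* of an uncached item over a period is the total excess of its miss costs over $c_0$, divided by the number of slots. Ties are broken in a fixed order.

Both policies use two routines with a parameter $L\ge1$. Put $M=\lceil L^2\rceil$ and $\eta=L^{-1/4}$.

**Opening.**

1. Empty the cache and wait $\lceil\sqrt L\rceil$ slots. Let $A$ be the $K$ items of largest empirical value.
2. Write the items of $A$, and then hold them for $M$ slots. From these $M$ slots compute the request frequencies $\hat p_i$, and the empirical values $\hat v_j$ for $j\notin A$.
3. Put $\hat\lambda=\max_{j\notin A}\hat v_j+\eta$. For $i\in A$, solve $(\hat p_i-\eta)\gamma(\hat\theta_i)=\hat\lambda$. If $\hat p_i\le\eta$, put $\hat\theta_i=1$ instead.

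**Test of $i\in A$ at level $z$.** The item stays uncached while its miss costs are sampled. Let $\hat q_{i,m}$ be the fraction of its first $m$ test samples that equal $c_2$. If $\hat\theta_i\le0$, the item *passes* at once. Otherwise it passes at the first $m\le M$ with

$$\hat q_{i,m}>\hat\theta_i\quad\text{and}\quad mD(\hat q_{i,m},\hat\theta_i)\ge z+\log M .$$

It *fails* if it has not passed after $M$ samples. A later test at a higher level continues the same sample sequence. Let $\tau_i(z)$ be the total number of samples used to decide level $z$.

**Algorithm 1 (known horizon).**

1. Run the opening with $L=\log n$. Give each $j\notin A$ the score $\hat v_j$.
2. For each $i\in A$ in turn:
   - Write the uncached item of highest score in place of $i$.
   - Test $i$ at level $L$. Its score is $+\infty$ if it passes, and $\hat p_i\gamma(\hat q_{i,M})$ if it fails.
3. If the last tested item outranks the lowest-scoring cached item, write it in that item's place. Make no further changes.

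The second policy has a parameter $w>0$ and an integer parameter $\ell\ge3K/w$. For each $K$-set $A$, its *menu* consists of the plans for $A$ of length $\ell$ with at most $w\ell-2K$ writes and all times in $\ell^{-1}\mathbb Z$. Each menu is finite and nonempty.

**Algorithm 2 (unknown horizon).** Draw $\xi$ uniformly from $[0,\ell)$. For every plan $P$ in every menu, independently draw $\zeta_P$ uniformly from $[0,1]$. Epoch $k\ge0$ has $L=e^{\xi+k\ell}$ and consists of the slots with $L\le\log t<Le^\ell$. The cache is empty before epoch 0. In each epoch do the following, abandoning any unfinished work when the epoch ends.

1. Run the opening. Estimate $a_i,b_i$ for $i\in A$ by plugging in $\hat p_i,\hat\lambda,\hat\theta_i$ and the empirical $\hat q_i$ from the first $\lceil\sqrt L\rceil$ slots. Use the estimate zero unless $0<\hat\theta_i<\hat q_i$.
2. Choose the menu plan that minimizes its estimated cost plus $\zeta_P$.
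3. For each refresh time $x$ in order, start a *round* once $\log t\ge Le^x$ and earlier work is complete.
   - Evict the items with $x\in X_i$ one at a time. Test each at level $Le^{x^+}$, and write it back as the next one is evicted.
   - If $x\in Z$, the item $j\notin A$ of largest $\hat v_j$ is written at the first eviction and removed at the last write-back.
4. If a test fails, empty the cache for $M$ slots. Write the $K$ items of largest empirical value over these slots, and keep them for the rest of the epoch.

### B. Regret Upper Bounds and Optimality

**Theorem 3.** *Algorithm 1 makes at most $2K+1$ writes on every sample path. On every instance, its regret is at most $(C^*+o(1))\log n$.*

**Theorem 4.** *Algorithm 2 satisfies $W(n)\le w\log\log n+w\ell$ on every sample path for all $n\ge3$. On every instance, its regret is $O(\log n)$ and*

$$\lim_{\ell\to\infty}\ \limsup_{n\to\infty}\frac{Regret(n)}{\log n}=\Psi(w).$$

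By Theorems 1 and 3, $2K+1$ is the smallest hard budget with which a policy can attain $C^*$ on all instances. By Theorems 2 and 4, $\Psi(w)$ is the exact infimum at write rate $w$. We do not claim that the convergence in $\ell$ is uniform over instances.

### C. Proofs of Theorems 3 and 4

Call an opening *accurate* if all its $M$-slot estimates are within $\eta$ of their means. The next lemma is proved in Appendix D.

**Lemma 2.** *As $L\to\infty$, the following hold.*

1. *We have $\mathbb P[A\ne[K]]=O(e^{-c\sqrt L})$. The opening is inaccurate with probability $O(e^{-cL^{3/2}})$.*
2. *Given an accurate opening, an item of $A\setminus[K]$ passes level $z$ with probability at most $e^{-z}$.*
3. *Given an accurate opening with $A=[K]$, let $z$ be a fixed positive multiple of $L$. Then item $i\in A$ fails with probability at most $e^{-cM}$, and $\mathbb E\tau_i(z)=p_iz/I_i+o(L)$, uniformly over such openings.*

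Each test sample of item $i$ takes $1/p_i$ slots in expectation, independently of the sampled costs.

*Proof of Theorem 3.* The three steps use at most $K$, $K$ and one write, respectively.

We first show that the final cache holds the $K$ highest scores. Let $Q_k$ consist of the items outside $A$ and the first $k$ tested items, so that $|Q_k|\ge k+1$. We claim that after the $k$th write of step 2, the $k$ rewritten positions hold the top $k$ items of $Q_{k-1}$.

This is true for $k=1$. Since $Q_k$ has only one more item than $Q_{k-1}$, its top $k+1$ items include the top $k$ of $Q_{k-1}$. The remaining one is the best uncached item, which is written next. This proves the claim, and step 3 accounts for the last tested item.

By Lemma 2 and Hoeffding's inequality, with probability $1-O(1/n)$ only optimal items pass and every finite score is within $O(\eta)$ of the true value. For large $n$ the final cache is then $[K]$. So the expected regret after step 3 is $O(1)$.

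The initial wait costs $O(\sqrt L)$. Given its outcome, the remaining steps take $O(M)$ expected slots. Hence the case $A\ne[K]$ contributes $O(Me^{-c\sqrt L})=o(1)$ during these steps. An inaccurate opening has probability $o(1/n)$, and so does a failed test after an accurate opening with $A=[K]$.

In the remaining case, item $K+1$ is written first in step 2, and item $i$ is tested while the cache holds $[K+1]\setminus\{i\}$. By Lemma 2, the tests cost $\sum_i(v_i-\lambda)L/I_i+o(L)=(C^*+o(1))L$. Waiting for writes adds $O(1)$. ∎

*Proof of Theorem 4.* An epoch uses at most $K+(w\ell-2K)+K=w\ell$ writes. At most $1+(\log\log n)/\ell$ epochs begin by slot $n$. This proves the write bound.

*Errors.* An epoch has at most $\exp(Le^\ell)$ slots, so events of probability $O(e^{-cL^{3/2}})$ contribute $o(1)$ to its regret. This covers an inaccurate opening, a wrong choice in step 4, and a failed test after an accurate opening with $A=[K]$.

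Suppose the opening is accurate but $A$ contains a suboptimal item $i$. After the initial wait, the opening, the rounds and the measurement and writes of step 4 take $O(M)$ expected slots. They contribute $O(Me^{-c\sqrt L})=o(1)$.

If $A$ is held between or after the rounds in slot $t$, then $i$ has passed a level $z$ with $t<e^z$. By Lemma 2, each of the boundedly many levels accounts for at most $e^ze^{-z}=1$ such slot in expectation. So errors cost $O(1)$ per epoch.

*Choice of plan.* Condition on the variables $\zeta_P$. Almost surely, true cost plus $\zeta_P$ has a unique minimizer $P^\circ$ in the menu for $[K]$, and $P^\circ$ does not depend on $\xi$.

The estimates of $a_i,b_i$ converge in probability. This includes the case $\theta_i=0$, since $D(q_i,\theta)\to\infty$ as $\theta\downarrow0$. So $P^\circ$ is chosen with probability $1-o(1)$. Every menu plan incurs regret $O(L)$, and the other plans therefore contribute $o(L)$.

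*Cost of the rounds.* A refresh of $i$ at $x>0$ raises its level from $Le^x$ to $Le^{x^+}$. By Lemma 2, its expected regret is

$$Le^x\,h_i(x)\big(e^{x^+-x}-1\big)+o(L).$$

At $x=0$ the test starts with no samples, which adds at most $b_iL$. The opening adds $o(L)$. Thus the round at $x$ costs at most $Le^xG(x)+o(L)$, where $G\ge0$ and $\sum_xG(x)=\mathrm{cost}(P^\circ)+\sum_ib_i$.

Put $u=\log\log n$. Only rounds with $\xi+k\ell+x\le u$ begin by slot $n$. For each $x$,

$$\mathbb E_\xi\sum_{k\ge0}e^{\xi+k\ell+x}\,\mathbf 1(\xi+k\ell+x\le u)\le\frac1\ell\int_{-\infty}^ue^y\,dy=\frac{\log n}{\ell}.$$

The $o(L)$ terms sum to $o(\log n)$, because $L$ grows geometrically. The regret is $O(\log n)$ uniformly in the $\zeta_P$, so the reverse Fatou lemma gives

$$\limsup_n\frac{Regret(n)}{\log n}\le\frac1\ell\Big(\min_{P\in\text{menu}}\mathrm{cost}(P)+1+\sum_ib_i\Big).$$

Finally, take any plan $P_0$ of length $\ell_0$ with fewer than $w\ell_0$ writes. Repeat it, truncate at $\ell$, and round its times down to multiples of $1/\ell$. For large $\ell$ the result is in the menu, and its cost is at most $(\mathrm{cost}(P_0)/\ell_0+o(1))\ell$. So the upper limit in $\ell$ is at most $\Psi(w)$. Theorem 2 gives the reverse inequality. ∎

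## VI. Discussion and Generalization

### A. Evaluating the Trade-off

Let $s=|\mathcal S|$ and $\varphi(x)=(e^x-1)/x$. In this subsection, sums, minima and maxima range over $\mathcal S$.

**Proposition 1.** *Suppose $s\ge1$.*

1. *For all $w>0$,*
$$C^*+\frac{(\sum_i\sqrt{a_i})^2}{2w}\le\Psi(w)\le C^*\varphi\Big(\frac{s+1}{w}\Big).$$
2. *The upper bound is an equality if every $i\in\mathcal S$ satisfies $a_i\ge C^*/(s+1)$ and $e^{(s+1)/w}\le v_i/(v_i-\lambda)$.*
3. *For all $w>0$, $(\min_ia_i)\,\varphi(s/w)\le\Psi(w)\le(\sum_ib_i)\,\varphi(s/w)$.*
4. *Let $\kappa$ be the minimum of $\sum_ia_i/(2\rho_i)$ over positive $\rho_i$ with $\sum_i\rho_i+\max_i\rho_i=1$. As $w\to\infty$,*
$$\kappa-o(1)\le w\,(\Psi(w)-C^*)\le\frac{\kappa}{2(\log2)^2}+o(1),$$
*where $1/(2(\log 2)^2)<1.041$.*

The proof is in Appendix E. By part 1, no anytime policy that is uniformly good attains a positive $C^*$ with $O(\log\log n)$ expected writes. By part 3, the regret constant grows like $we^{s/w}$ as $w\downarrow0$.

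For example, suppose $\mathcal S=\{i\}$ and $v_i\le2\lambda$. Then $\Psi(w)/C^*=\frac w2(e^{2/w}-1)$ for $w\ge3$. This ratio is about $1.30$, $1.11$ and $1.01$ at $w=4$, $10$ and $100$.

### B. The Fewest Writes That Allow Learning

Let $\log^*$ denote the iterated logarithm.

**Proposition 2.** *Every uniformly good anytime policy has $\mathbb EW(n)\ge(s-o(1))\log^*n$. Some uniformly good anytime policy has $W(n)\le K\log^*n+O(1)$ on every sample path.*

*Proof.* Let $t_0=2$ and $t_{k+1}=2\lceil\exp(t_k^2)\rceil$. By (3), with probability tending to one, each $i\in\mathcal S$ is uncached somewhere in $(t_k,t_{k+1}/2]$. By uniform goodness, with probability tending to one, it is also cached somewhere in $(t_{k+1}/2,t_{k+1}]$. It is then written in $(t_k,t_{k+1}]$. There are $\log^*n-O(1)$ such intervals before $n$.

For the upper bound, start from a large constant $t_0$. At time $t_k$, empty the cache for $M_k=\lceil\exp\sqrt{\log t_k}\rceil$ slots. Write the $K$ items of largest empirical value, and hold them until $t_{k+1}=\lceil\exp\sqrt{M_k}\rceil$. This period has regret $O(M_k+t_{k+1}e^{-cM_k})=t_k^{o(1)}$. The numbers $y_k=\log\log t_k$ satisfy $y_{k+1}\ge e^{y_k/2}/2$, so at most $\log^*n+O(1)$ periods begin by slot $n$. ∎

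The two bounds match when $\mathcal S=[K]$.

## VII. Conclusion

With a known horizon, the optimal regret constant of [1] can be reached with $2K+1$ cache writes, and no smaller hard budget works on all instances. With an unknown horizon, the trade-off between logarithmic regret and writes is given by a joint replenishment problem. We have not determined the exact regret constants for hard budgets between $K$ and $2K$, or finite-time versions of these bounds.

## Appendix A: Proof of Lemma 1

Let $\Lambda_t$ be the log-likelihood ratio of $\nu$ to $\nu'$ after $t$ slots, and put $H_t=\sum_ip_iD(q_i,q_i')T_i^{\rm out}(t)$. The process $H$ is predictable and nondecreasing. Under $\nu$, the difference $\Lambda-H$ is a martingale whose increments have conditional variance $O(H_t-H_{t-1})$.

Stop this martingale at the last $t\le n$ with $H_t\le\log n$. By Kolmogorov's inequality, it stays below $(\epsilon/2)\log n$ with probability $1-O(1/\log n)$. Also, $\hat A=[K]$ with probability tending to one. So the probability in the lemma is at most

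$$o(1)+\mathbb P_\nu\big[\hat A=[K],\ \Lambda_\sigma\le(1-\epsilon/2)\log n\big]\le o(1)+n^{1-\epsilon/2}\,\mathbb P_{\nu'}[\hat A=[K]].$$

This tends to zero by reliability. ∎

## Appendix B: Proof of Theorem 1

Let $F$ count the slots $t\le n$ with $|A_t|<K$, and let $\sigma_1$ be the first slot with $|A_t|=K$. Call the copies stored in $A_{\sigma_1}$ *original*. A copy that is evicted and written again is no longer original.

*Consequences of optimality.* Suppose $C(\nu)\le C^*$, and pass to a subsequence on which the regret is at most $(C^*+o(1))\log n$. By (3), the first sum in (1) already contributes $(C^*-o(1))\log n$. All terms of (1) are nonnegative. Hence, in probability,

$$\frac F{\log n}\to0,\qquad\frac{n-T_j^{\rm out}(n)}{\log n}\to0\ \ (j\ge K+2),\qquad\frac{T_i^{\rm out}(n)}{\log n}\to\frac1{I_i}\ \ (i\le K).\tag{4}$$

*A reliable guess.* Let $B\le2K$. Let $\sigma$ be the first slot at whose end the cache is full and all original copies have been evicted, and let $\hat A$ be that content. If no such slot occurs by $\lfloor n/2\rfloor$, put $\sigma=\lfloor n/2\rfloor$ and let $\hat A$ be the most frequent content so far.

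In the first case $2K$ writes have been used, so every later content is a subset of $\hat A$. In either case a wrong guess implies $\Omega(n)$ suboptimal slots. The pair is therefore reliable.

Every full content among $A_1,\dots,A_\sigma$ contains an original copy, and the set of original copies only shrinks. So a single item $y$ belongs to all of these full contents. On every sample path,

$$\min_yT_y^{\rm out}(\sigma)\le F.\tag{5}$$

*Strict inequality in part 1.* Assume $\mathcal S=[K]$ and (4). If the minimum in (5) is attained at $y\ge K+2$, then

$$T_1^{\rm out}(\sigma)\le\sigma\le F+n-T_y^{\rm out}(n).$$

Thus (4) and (5) imply that $\min_{y\le K+1}T_y^{\rm out}(\sigma)/\log n\to0$ in probability.

We show that, on the contrary, each $y\le K+1$ has $T_y^{\rm out}(\sigma)\ge c\log n$ with probability tending to one. For $y\le K$, apply Lemma 1 with $q_y$ lowered below $\theta_y$.

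For $y=K+1$, raise $q_{K+1}$ slightly. Then choose $q_1'\in(\theta_1,q_1)$ so that item 1 falls below item $K+1$, keeping all values distinct. We have $p_1D(q_1,q_1')=(1-2\epsilon)I_1$ for some $\epsilon>0$. By (4), item 1 contributes at most $(1-2\epsilon+o(1))\log n$ to the sum in Lemma 1. Item $K+1$ must therefore contribute at least $(\epsilon-o(1))\log n$. This is the required contradiction.

*Unbounded ratio.* For small $\delta>0$, let $\nu^\delta$ have $p_i=1/N$ and $q_i=1/2-i\delta$. Then $\mathcal S=[K]$ and $C^*=\Theta(1/\delta)$.

The optimal content changes if any single $q_y$ is moved to $1/2-(N+1)\delta$ for $y\le K$, or to $1/2$ for $y>K$. Each such move has divergence $O(\delta^2)$. By Lemma 1 and (5), $F\ge c\,\delta^{-2}\log n$ with probability tending to one, where $c$ does not depend on $\delta$. The last term of (1) now gives $C(\nu^\delta)=\Omega(\delta^{-2})$. The ratio is $\Omega(1/\delta)$.

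*Part 2.* Let $B\le2K-1$. At most $K-1$ writes remain at $\sigma_1$, so every full content contains an original copy.

Fix $\nu'=\nu^\delta$. For each $y$, let $\nu'_y$ differ from $\nu'$ at most in $q_y$ and make $y$ suboptimal. All one-slot likelihood ratios among $\nu$, $\nu'$ and the $\nu'_y$ are at most $e^{c}$ for some $c$. Put $\epsilon=1/(3c)$ and $E=\{\sigma_1\le\epsilon\log n\}$. Then $\mathbb P_\nu[E]\le n^{1/3}\mathbb P_{\nu'}[E]$.

Let $E_y\subset E$ be the event that an original copy of $y$ is still cached in slot $\lceil n/2\rceil$. On $E\setminus\bigcup_yE_y$, the cache is never full after that slot. By uniform goodness, this event has $\nu'$-probability at most $n^{-1+o(1)}$.

On $E_y$, item $y$ is missed at most $\epsilon\log n$ times before that slot, and it is cached for $\Omega(n)$ slots. Hence

$$\mathbb P_{\nu'}[E_y]\le n^{1/3}\,\mathbb P_{\nu_y'}[E_y]\le n^{-2/3+o(1)}.$$

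It follows that $\mathbb P_\nu[E]\to0$. So $F\ge\lfloor\epsilon\log n\rfloor$ with probability tending to one, which rules out (4). ∎

## Appendix C: Proof of Theorem 2

Let $C=\limsup_nRegret(n)/\log n$, which we may assume is finite. Fix $\ell>0$ and $\epsilon\in(0,1/2)$, and put $n_u=\lfloor\exp(e^u)\rfloor$. We extract a plan from the policy's behavior between slots $n_U$ and $n_{U+\ell}$.

*Choosing the window.* Let $W_U=W(n_{U+\ell})-W(n_U)$. There are arbitrarily large multiples $U$ of $\ell$ with $\mathbb EW_U\le w\ell+1$. Otherwise, summing over windows would contradict the assumption on writes. Let $U\to\infty$ along these values.

Define

$$J=\sum_{t\le n_{U+\ell}}\frac{r_t}{\max\{\log t,e^U\}}.$$

Exchanging the sum and the integral gives

$$\mathbb EJ=\int_U^{U+\ell}e^{-u}Regret(n_u)\,du+e^{-U-\ell}Regret(n_{U+\ell})\le(C+o(1))(\ell+1).\tag{6}$$

Let $E$ be the event that both of the following hold:

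- $T_i^{\rm out}(n_{U+x})\ge(1-\epsilon)e^{U+x}/I_i$ for all $i\in\mathcal S$ and $x\in[0,\ell]$.
- At most $e^{2U}$ slots up to $n_{U+\ell}$ are suboptimal.

The first has probability tending to one, by (3) on a fine finite grid of $x$ and monotonicity. The second does too, by Markov's inequality. Thus $\mathbb P[E]\to1$.

*Extracting a plan.* An *excursion* is a maximal run of suboptimal slots in $[1,n_{U+\ell}]$. Give the time $x=0$ to all excursions that start by slot $n_U+1$. Give an excursion that starts at a later slot $t$ the time $x=\log\log t-U$, and ignore it if $x=\ell$.

Let $X_i$ contain $0$ and the times of the excursions in which $i$ is ever uncached. Let $Z$ contain $0$ and the times of the excursions in which a suboptimal item is ever cached.

Every excursion of positive time, except possibly the last, is preceded and followed by the content $[K]$. It therefore requires one write for each optimal item that it removes, and one more if its time is in $Z$. These writes are distinct for distinct excursions, and all are counted in $W_U$. Hence

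$$|Z|+\sum_i|X_i|\le W_U+2K+2.\tag{7}$$

*Bounding its cost.* Work on $E$. For $i\in\mathcal S$, let $y_i(x)$ be $I_ie^{-U}$ times the number of slots in which $i$ is uncached during excursions of time $x$. The first property of $E$ gives

$$\sum_{x'\in X_i,\ x'\le x}y_i(x')\ge(1-\epsilon)e^x,\qquad0\le x<\ell.\tag{8}$$

By the second property, every slot $t$ in an excursion of time $x$ has $\max\{\log t,e^U\}\le(1+o(1))e^{U+x}$. By (1), each missing optimal item $i$ contributes at least $v_i-\lambda$ to $r_t$. If $x\notin Z$, it contributes $v_i$. Therefore

$$J\ge(1-o(1))\sum_{i\in\mathcal S}\sum_{x\in X_i}h_i(x)e^{-x}y_i(x).$$

Let $g_i(x)=\min\{h_i(x')e^{-x'}:x'\in X_i,\ x'\le x\}$. This step function is nonnegative and nonincreasing. Summation by parts and (8) give

$$\sum_{x\in X_i}h_i(x)e^{-x}y_i(x)\ge\sum_{x\in X_i}g_i(x)y_i(x)\ge(1-\epsilon)\int_0^\ell g_i(x)e^x\,dx.$$

Keep in $X_i$ only $0$ and the points at which $g_i$ drops. For $i\notin\mathcal S$, keep only $0$. Call the resulting plan $P$. Between a retained point $x$ and its successor $x^+$, the integral equals $h_i(x)(e^{x^+-x}-1)$. So $J\ge(1-2\epsilon)\,\mathrm{cost}(P)$ on $E$ for large $U$.

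*Conclusion.* By (2) and (7),

$$\frac J{1-2\epsilon}+\mu(W_U+2K+2)\ge\mathbf 1_E\cdot\ell\,(\Psi(w)+\mu w).$$

Take expectations, use (6), and let $U\to\infty$. This yields

$$\frac{C(\ell+1)}{1-2\epsilon}+\mu(2K+3)\ge\ell\,\Psi(w).$$

Divide by $\ell$, and let $\ell\to\infty$ and $\epsilon\to0$. ∎

## Appendix D: Proof of Lemma 2

Part 1 is Hoeffding's inequality, since $v_K>v_{K+1}$ and $M\eta^2\ge L^{3/2}$.

For part 2, some item outside $A$ has larger value than $i$. Accuracy gives $\hat\lambda>v_i$ and $\hat p_i-\eta\le p_i$, so $\hat\theta_i>q_i$. By the Chernoff bound, the passing condition holds at any given $m$ with probability at most $e^{-z}/M$. Now sum over $m\le M$.

For part 3, accuracy gives $\theta_i\le\hat\theta_i\le\theta_i+O(\eta)$. Fix $\max\{\theta_i,0\}<\theta'<q'<q_i$, and take $L$ large. If $(z+\log M)/D(q',\theta')\le m\le M$, then not passing by sample $m$ requires $\hat q_{i,m}<q'$. This has probability at most $e^{-mD(q',q_i)}$.

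Taking $m=M$ bounds the probability of failure. Summing over $m$ gives

$$\mathbb E\tau_i(z)\le\frac{z+\log M}{D(q',\theta')}+O(1).$$

Letting $\theta'\downarrow\max\{\theta_i,0\}$ and $q'\uparrow q_i$ gives the upper bound on the mean.

The lower bound is trivial for $i\notin\mathcal S$. For $i\in\mathcal S$, passing at $m$ requires $mD(\hat q_{i,m},\theta_i)\ge z$. By the strong law of large numbers, the first such $m$ is $(1+o(1))z/D(q_i,\theta_i)$ almost surely. Fatou's lemma completes the proof. ∎

## Appendix E: Proof of Proposition 1

Suppose a periodic schedule for $\mathcal S$ has write rate $w$. Then $\Psi(w)$ is at most its cost rate. To see this, repeat the schedule many times, refresh the other items only at time 0, and use the continuity of $\Psi$.

*Parts 1 and 3.* For the upper bounds, refresh all of $\mathcal S$ together. Use period $(s+1)/w$ with the stand-in for part 1, and period $s/w$ without it for part 3.

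By Jensen's inequality, item $i$ costs at least $a_i\ell\,\varphi(\ell/|X_i|)$ in any plan. Part 1 follows from $\varphi(x)\ge1+x/2$ and the Cauchy–Schwarz inequality. Part 3 follows because some $i\in\mathcal S$ has $|X_i|<w\ell/s$.

*Part 2.* Put $x_0=(s+1)/w$ and $\mu_0=1+(x_0-1)e^{x_0}\ge0$. Convexity gives $e^x-1\ge e^{x_0}x-\mu_0$. By assumption, $b_i(e^x-1)\ge a_ie^{x_0}x$ for $x\ge0$. With $k_i=|X_i\cap Z|$, summing over the intervals between refreshes gives

$$\mathrm{cost}(P)\ge e^{x_0}C^*\ell-\mu_0\sum_ia_ik_i .$$

Write $a_i=(1+\alpha_i)C^*/(s+1)$, where $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. Then $\sum_i(1+\alpha_i)k_i\le\sum_i|X_i|+|Z|<w\ell$. Hence

$$\mathrm{cost}(P)/\ell\ge C^*(e^{x_0}-\mu_0/x_0)=C^*\varphi(x_0).$$

*Part 4, lower bound.* By part 1, it suffices to consider plans with cost rate $C^*+O(1/w)$. Since $b_i>a_i$, the intervals of item $i$ that begin outside $Z$ have total length $O(\ell/w)$. Its other $k_i$ intervals cover the rest. By $e^x-1\ge x+x^2/2$ and Jensen's inequality,

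$$\mathrm{cost}(P)/\ell-C^*\ge(1-O(1/w))\sum_i\frac{a_i\ell}{2k_i}.$$

Since $\sum_ik_i+\max_ik_i<w\ell$, the last sum is at least $\kappa/w$.

*Part 4, upper bound.* Let $\rho$ attain $\kappa$. Put $\beta=1/(\sqrt2\log2)$ and $x_i=\beta/(w\rho_i)$. Draw $\omega$ uniformly from $[0,1)$, and round each $x_i$, on a logarithmic scale, to the nearest point $\tilde x_i$ of $2^{\omega+\mathbb Z}$. Both $\tilde x_i/x_i$ and its reciprocal have mean $\int_{-1/2}^{1/2}2^y\,dy=\beta$.

Refresh item $i$ with period $\tilde x_i$, always with the stand-in. Every period is a multiple of the smallest, so the write rate is $\sum_i1/\tilde x_i+\max_i1/\tilde x_i$. Rounding preserves order, so this rate has mean $w$. The mean cost rate is

$$\sum_ia_i\,\mathbb E\varphi(\tilde x_i)=C^*+\beta^2\kappa/w+O(w^{-2}).$$

Jensen's inequality for the convex function $\Psi$ finishes the proof. ∎
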